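\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\prt}[2]{\par\medskip\noindent\underline{Part #1: \textit{#2}}\par\nopagebreak\noindent}
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}

\begin{document}

\hfill Claude. Autonomous unpublished manuscript

\begin{center}
{\LARGE\bf An Elementary Proof of Asymptotic Normality\\[2mm] for the Unified Estimator of Treatment Effects}
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
Wu and Chen (2025) estimate a general treatment effect by applying a statistical functional to two inverse probability weighted distribution functions. Their main theorem states that this estimator is asymptotically normal. We give a short, self-contained proof that uses no limit theorem in a function space and no sandwich calculation. Fitting the propensity score changes each weight by a relative error of order $n^{-1/2}$. Every such change, however it depends on the data, preserves a H\"older bound that follows from one fourth moment. This bound makes the remainder of the functional negligible, and the variance is then that of a regression residual. We also state the hypotheses that the original theorem leaves implicit, and prove the selection consistency on which it relies under corrected conditions.

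\medskip\noindent
\underline{\bf Keywords}: Causal inference; Hadamard differentiability; inverse probability weighting; propensity score; variable selection.

\medskip\noindent
\underline{\bf Short title}: An Elementary Proof for IPW Functionals

\section{Introduction}

Many causal questions compare one feature of the outcome distribution under treatment and under control. Under ignorability (Rosenbaum and Rubin, 1983), inverse probability weighting (IPW) recovers both distributions. It has been used for means (Lunceford and Davidian, 2004), quantiles (Firpo, 2007; Donald and Hsu, 2014) and inequality measures (Firpo and Pinto, 2016). Wu and Chen (2025) treat a general Hadamard differentiable functional, with a logistic propensity score fitted on selected main effects and interactions. Their main result, Theorem 3.2, gives the limiting normal distribution.

The main difficulty is to linearize the functional when the weights are estimated. Wu and Chen refer to Fernholz (1983) for the remainder, although her result concerns the unweighted empirical distribution function, and then compute the variance from stacked estimating equations. The closest treatments of estimated weights use empirical process theory. Conti and De Giovanni (2019) derive a Gaussian process limit under a sieve propensity score and apply the functional delta method. Breslow and Wellner (2008) and Saegusa and Wellner (2013) develop $Z$-theorems and Donsker theorems for two-phase samples. More recently, Irish et al.\ (2026) combine the chain rule with the functional delta method for balancing weights, and Pournaderi (2026) works with a Donsker class of weights.

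For the present theorem, the standard route first shows that the weighted indicators, indexed by both the threshold and the logistic coefficient, form a Donsker class. It then inserts the fitted coefficient by stochastic equicontinuity, expands the drift uniformly in the threshold, identifies the joint Gaussian limit, and applies the functional delta method (see van der Vaart, 2000, Chapters 19 and 20).

We replace these five steps, and the theory behind them, by Lemma~\ref{lem:lin}, whose complete proof takes about a page. The estimated weights enter that lemma through the single inequality (\ref{eq:transfer}). No class of weight functions is needed, and no limit process is constructed. Beyond calculus and elementary probability, the proof of the main theorem uses only the law of large numbers, the ordinary central limit theorem and the Arzel\`a--Ascoli theorem.

The individual devices are classical. Controlling the remainder by compactness goes back to Reeds (1976) and Fernholz (1983). The dyadic moment bound is that of the Kolmogorov--Chentsov criterion (see Billingsley, 1968), and the localization of the likelihood maximizer follows Cram\'er (1946). The variance reduction by projection on a score is found in Pierce (1982) and Robins et al.\ (1994). The selection argument is that of Zhao and Yu (2006), Zou (2006) and Wainwright (2009). Our contribution is the passage of the dyadic bound from true to estimated weights, and the short proof that results.

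Section~2 sets up the model. Section~3 defines the estimator and states the results, and Section~4 concludes. The Supporting Information contains the conditions and proofs; the main theorem is proved in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\section{Preliminaries and Model Setup}

\subsection{Causal Effects and Propensity Score}

Let $X\in\mathbb{R}^p$ be the covariates, with $p$ fixed, and let $A\in\{0,1\}$ be the treatment. The potential outcome $Y^{(a)}$ has cumulative distribution function (CDF) $F^{(a)}$, and the propensity score is $\pi(X)=P(A=1\mid X)$. For a real functional $T$ of CDFs, the target is $T(F^{(1)})-T(F^{(0)})$. We work under the usual assumptions:
\begin{itemize}
\item[(C1)] The observed outcome is $Y=Y^{(A)}$.
\item[(C2)] $A$ and $(Y^{(0)},Y^{(1)})$ are conditionally independent given $X$.
\item[(C3)] The $n$ subjects are independent and identically distributed (IID), and $X$ is bounded.
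\end{itemize}
We write $\delta_y$ for the CDF of the unit mass at $y$, $U$ for the uniform CDF on $[0,1]$, and $F^{-1}(u)=\inf\{y:F(y)\ge u\}$. A bar denotes a sample average.

\subsection{Network Structure in Covariates}

Let $W$ be the vector of all main effects $X_r$ and interactions $X_rX_s$, $r<s$. A graph $G$ lists some main effects as vertices and some interactions as edges, so we identify it with a set of coordinates of $W$. Its design vector is the column vector $X^*=(1,W_G^\top)^\top$.

\section{Methodology}

\subsection{Variable Selection}

Wu and Chen take $\widehat G$ to be the support of a minimizer of
\begin{equation}\label{eq:lasso}
\sum_{i=1}^n (Y_i-b^\top W_i)^2+\sum_j\lambda_{[j]}|b_j|,
\end{equation}
where $\lambda_{[j]}=\lambda_1$ for main effects and $\lambda_{[j]}=\lambda_2$ for interactions.

\subsection{Estimation of Propensity Scores and IPW-CDFs}

Put $\pi(x^*\mid b)=1/\{1+\exp(-b^\top x^*)\}$. Let $\widehat\eta$ be the maximum likelihood estimator in this logistic model on the design of $\widehat G$, and let $\widehat\pi_i$ be the fitted probabilities. Define
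\[
\widehat w_i^{(1)}=\frac{A_i}{\widehat\pi_i},\qquad
\widehat w_i^{(0)}=\frac{1-A_i}{1-\widehat\pi_i},\qquad
\widehat F^{(a)}=\frac{\sum_i\widehat w_i^{(a)}\delta_{Y_i}}{\sum_i\widehat w_i^{(a)}}.
\]
The estimator is $T(\widehat F^{(1)})-T(\widehat F^{(0)})$. As usual, $T(\widehat F^{(a)})$ is taken to be measurable, and the estimators may be defined arbitrarily on events whose probability tends to zero.

\subsection{Theoretical Results}

We begin with selection. The following replaces Theorem 3.1 of Wu and Chen, whose listed conditions are insufficient (see Appendix~\ref{app:cond}).

\begin{theorem}\label{thm:sel}
Assume (C3). Let $Y=\gamma^\top W+\varepsilon$ with $\E(W\varepsilon)=0$ and $\E\varepsilon^2<\infty$, and let $G$ be the support of $\gamma$. Put $\Sigma=\E(WW^\top)$. Suppose that $\Sigma_{GG}$ is nonsingular, and that $\lambda_k/\sqrt n\to\infty$ and $\lambda_k/n\to0$ for $k=1,2$. Define
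\[
v=(\lambda_{[j]}\operatorname{sign}\gamma_j)_{j\in G},\qquad
\kappa_n=\max_{j\notin G}|\Sigma_{jG}\Sigma_{GG}^{-1}v|/\lambda_{[j]},
\]
an empty maximum being zero. Then $P(\widehat G=G)\to1$ if $\limsup\kappa_n<1$, and $P(\widehat G=G)\to0$ if $\liminf\kappa_n>1$.
\end{theorem}

The main theorem applies to this selector and to any other consistent one. Write $\pi=\pi(X^*\mid\eta)$ for the true propensity score and $\phi_a=\phi_{F^{(a)}}(Y^{(a)})$, where $\phi_F$ is the influence curve of $T$ at $F$.

\begin{theorem}[Wu and Chen, 2025, Theorem 3.2]\label{thm:main}
Under (C1)--(C3) and the regularity conditions in Appendix~\ref{app:cond}, as $n\to\infty$,
\begin{itemize}
\item[(i)] $\sqrt n(\widehat\eta-\eta)\overset{d}{\longrightarrow}\mathrm N(0,\mathcal A^{-1})$;
\item[(ii)] $\sqrt n\big[\{T(\widehat F^{(1)})-T(\widehat F^{(0)})\}-\{T(F^{(1)})-T(F^{(0)})\}\big]\overset{d}{\longrightarrow}\mathrm N(0,\mathcal C-\mathcal B\mathcal A^{-1}\mathcal B^\top)$,
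\end{itemize}
where
\[
\mathcal A=\E\{\pi(1-\pi)X^*X^{*\top}\},\quad
\mathcal B=\E\Big\{\Big(\frac{\phi_1}{\pi}+\frac{\phi_0}{1-\pi}\Big)\frac{\partial\pi}{\partial\eta^\top}\Big\},\quad
\mathcal C=\E\Big(\frac{\phi_1^2}{\pi}+\frac{\phi_0^2}{1-\pi}\Big).
\]
\end{theorem}

The condition on $T$, namely (R4) in Appendix~\ref{app:cond}, covers all three effects considered by Wu and Chen.

\begin{Exa}[Average Treatment Effect]
If the potential outcomes have finite variances, $T(F)=\int y\,dF(y)$ satisfies (R4)(b), with $\phi_F(y)=y-T(F)$.
\end{Exa}

\begin{Exa}[Quantile Treatment Effect]
Let $T(F)=F^{-1}(q)=\xi$ with $0<q<1$, and suppose $F'(\xi)=f(\xi)>0$. Then $T(R\circ F)=F^{-1}(R^{-1}(q))$. For $R_n=U+t_nh_n$ as in (R4)(a), the point $u_n=R_n^{-1}(q)$ satisfies
\[
u_n+t_nh_n(u_n-)\le q\le u_n+t_nh_n(u_n).
\]
Hence $u_n\to q$, and then $u_n=q-t_nh(q)+o(t_n)$. So (R4)(a) holds with $L(h)=-h(q)/f(\xi)$ and $\phi_F(y)=\{q-\ind(y\le\xi)\}/f(\xi)$.
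\end{Exa}

\begin{Exa}[Distributional Treatment Effect]
$T(F)=F(y_0)$ satisfies (R4)(b), with $\phi_F(y)=\ind(y\le y_0)-F(y_0)$.
\end{Exa}

\section{Summary}

The proof separates two effects of estimating the propensity score. For the remainder of the functional, only the size of the relative error in the weights matters. For the linear term, the error acts through the logistic score, and it replaces the influence function by its residual after regression on that score. Since Lemma~\ref{lem:lin} makes no use of the logistic model, it applies to any other weights with the same relative accuracy.

\section*{References}

\refmark Billingsley, P. (1968). {\em Convergence of Probability Measures}. Wiley.

\refmark Breslow, N. E. and Wellner, J. A. (2008). A Z-theorem with estimated nuisance parameters and correction note for `Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression'. {\em Scandinavian Journal of Statistics}, 35, 186--192.

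\refmark Conti, P. L. and De Giovanni, L. (2019). Estimation of distributional effects of treatment and control under selection on observables: consistency, weak convergence, and applications. arXiv:1904.12159.

\refmark Cram\'er, H. (1946). {\em Mathematical Methods of Statistics}. Princeton University Press.

\refmark Donald, S. G. and Hsu, Y.-C. (2014). Estimation and inference for distribution functions and quantile functions in treatment effect models. {\em Journal of Econometrics}, 178, 383--397.

\refmark Fernholz, L. T. (1983). {\em Von Mises Calculus for Statistical Functionals}. Springer.

\refmark Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. {\em Econometrica}, 75, 259--276.

\refmark Firpo, S. and Pinto, C. (2016). Identification and estimation of distributional impacts of interventions using changes in inequality measures. {\em Journal of Applied Econometrics}, 31, 457--486.

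\refmark Irish, K., Zubizarreta, J. and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

\refmark Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. {\em Statistics in Medicine}, 23, 2937--2960.

\refmark Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. {\em The Annals of Statistics}, 10, 475--478.

\refmark Pournaderi, M. (2026). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.

\refmark Reeds, J. A. (1976). {\em On the Definition of von Mises Functionals}. Ph.D. thesis, Harvard University.

\refmark Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. {\em Journal of the American Statistical Association}, 89, 846--866.

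\refmark Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. {\em Biometrika}, 70, 41--55.

\refmark Saegusa, T. and Wellner, J. A. (2013). Weighted likelihood estimation under two-phase sampling. {\em The Annals of Statistics}, 41, 269--295.

\refmark van der Vaart, A. W. (2000). {\em Asymptotic Statistics}. Cambridge University Press.

\refmark Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\em IEEE Transactions on Information Theory}, 55, 2183--2202.

\refmark Wu, K.-H. and Chen, L.-P. (2025). A unified approach for estimating various treatment effects in causal inference. arXiv:2503.22616.

\refmark Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\em Journal of Machine Learning Research}, 7, 2541--2563.

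\refmark Zou, H. (2006). The adaptive lasso and its oracle properties. {\em Journal of the American Statistical Association}, 101, 1418--1429.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\bf Supporting Information}\end{center}

\section{Regularity Conditions}\label{app:cond}

\begin{itemize}
\item[(R1)] $P(\widehat G=G)\to1$ for some fixed graph $G$.
\item[(R2)] On that graph, $\pi(X)=\pi(X^*\mid\eta)$ for some $\eta$, and $\mathcal A$ is nonsingular.
\item[(R3)] $F^{(0)}$ and $F^{(1)}$ are continuous.
\item[(R4)] For each $F\in\{F^{(0)},F^{(1)}\}$, one of the following holds.
\begin{itemize}
\item[(a)] {\it Hadamard differentiability.} Put $\rho(R)=T(R\circ F)$. There is a continuous linear functional $L$ on $D[0,1]$, with the uniform norm, such that
\[
\{\rho(U+t_nh_n)-\rho(U)\}/t_n\to L(h)
\]
whenever $t_n\downarrow0$, each $U+t_nh_n$ is a CDF with finite support in $(0,1)$, and $h_n$ converges uniformly to a continuous $h$. We set $\phi_F(y)=L(\delta_{F(y)}-U)$.
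\item[(b)] {\it Integral form.} $T(H)=\int\varphi\,dH$ with $\int\varphi^2dF<\infty$. We set $\phi_F=\varphi-T(F)$.
\end{itemize}
\end{itemize}

These conditions ask no more than Wu and Chen use in their proof. Condition (R1) is the premise with which their Appendix E opens. Condition (R2) is their logistic model, together with the existence of $\mathcal A^{-1}$, and (R3) is part of their (A6). Their Lemma B.2 assumes that $\rho$ is Hadamard differentiable on $D[0,1]$ in all directions, in the sense of Fernholz (1983), which implies (R4)(a). In that case $\phi_F$ agrees $F$-almost everywhere with their influence curve, because
\[
(1-t)F+t\delta_{F^{-1}(u)}=\{U+t(\delta_u-U)\}\circ F .
\]
Case (b) is included because the mean is not continuous in the uniform norm.

The printed statements of Wu and Chen need to be made precise in three places.

\medskip\noindent{\it The norm.} Their main text does not name it, and it cannot be arbitrary. Let $T(H)$ be the total mass of the atoms of $H$ in $(-\infty,0]$. This is linear and continuous in total variation. But $T(F^{(a)})=0$, while $T(\widehat F^{(a)})=\widehat F^{(a)}(0)$ tends to $F^{(a)}(0)$. So (ii) fails whenever $F^{(1)}(0)\ne F^{(0)}(0)$.

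\medskip\noindent{\it The tuning parameters.} Their conditions do not restrict $\lambda_1$ and $\lambda_2$. If both equal $n^2$, then $\widehat G$ is empty with probability tending to one. The estimator is then the unadjusted contrast, which is in general inconsistent.

\medskip\noindent{\it Incoherence.} Their (A2) regresses inactive on active features within the main effects and within the interactions separately, and bounds the $\ell_1$ norm of the coefficients by a constant below one. If the two blocks are orthogonal, for example if $X$ and $-X$ have the same law, the population form of (A2) gives $\limsup\kappa_n<1$. In general it does not. Let $X_1$, $X_2$ and $Z$ be independent and uniform on $[-1,1]$, $[\frac12,\frac32]$ and $[-1,1]$, and put
\[
X_3=2X_1-2X_1X_2+Z,\qquad Y=X_1-X_1X_2+\varepsilon,
\]
with independent standard normal $\varepsilon$. The coefficients of $X_2$ and $X_3$ on $X_1$ are both $0$, and those of $X_1X_3$ and $X_2X_3$ on $X_1X_2$ are $0$ and $-4/13$. Thus (A2) holds with probability tending to one. Yet the feature $X_3$ gives $\kappa_n\ge(2\lambda_1+2\lambda_2)/\lambda_1>2$, so $P(\widehat G=G)\to0$ at the rates of Theorem~\ref{thm:sel}.

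\section{Some Lemmas}\label{app:lemmas}

In this appendix $F$ is continuous and $T$ satisfies (R4) at $F$. Both lemmas are immediate in case (b), where the remainder in Lemma~\ref{lem:lin} is zero. We prove them in case (a).

\begin{lemma}[Centering]\label{lem:center}
$\int\phi_F\,dF=0$ and $\int\phi_F^2\,dF<\infty$.
\end{lemma}

\begin{proof}
Choose any point $u_k$ in each of $m$ equal subintervals of $[0,1]$. Then $\|m^{-1}\sum_k\delta_{u_k}-U\|_\infty\le1/m$, so $|m^{-1}\sum_kL(\delta_{u_k}-U)|\le\|L\|/m$. Hence the bounded function $u\mapsto L(\delta_u-U)$ is Riemann integrable with integral zero. Finally, $F(Y)$ is uniform when $Y\sim F$.
\end{proof}

\begin{lemma}[Linearization with Perturbed Weights]\label{lem:lin}
Let $(w_i,Y_i)$ be IID with $Y_i\sim F$, $\E(w_i\mid Y_i)=1$ and $0\le w_i\le K$ for a constant $K$. Let $\widehat p_1,\dots,\widehat p_n$ be any nonnegative random variables with sum one such that, with probability tending to one,
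\begin{equation}\label{eq:rel}
|n\widehat p_i-w_i|\le M_nw_i/\sqrt n\quad\text{for all }i\le n,
\end{equation}
where $0\le M_n=O_p(1)$. Then
\[
T\Big(\sum_i\widehat p_i\delta_{Y_i}\Big)-T(F)=\sum_i\widehat p_i\phi_F(Y_i)+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The variables $u_i=F(Y_i)$ are uniform. Almost surely $0<u_i<1$ and $F^{-1}(u_i)=Y_i$, so that $\delta_{u_i}\circ F=\delta_{Y_i}$. We work on the event where these facts and (\ref{eq:rel}) hold. Put $R_n=\sum_i\widehat p_i\delta_{u_i}$ and $h_n=\sqrt n(R_n-U)$. By linearity of $L$, the claim is that
\[
r_n=\sqrt n\{\rho(U+h_n/\sqrt n)-\rho(U)\}-L(h_n)\overset{p}{\longrightarrow}0 .
\]
For $I=(u,v]$, write $|I|=v-u$ and $h(I)=h(v)-h(u)$. Let $\mathcal D_n$ be the set of dyadic intervals $((k-1)2^{-j},k2^{-j}]\subset(0,1]$ of length at least $1/n$.

\prt{1}{The True Weights}
For $I\in\mathcal D_n$, let $\zeta_i=w_i\ind(u_i\in I)-|I|$ and $\nu_n(I)=n^{-1/2}\sum_i\zeta_i$. We have $K\ge1$, $\E\zeta_i=0$, $|\zeta_i|\le K$ and $\E\zeta_i^2\le K|I|$. Therefore
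\[
\E\,\nu_n(I)^4\le3(\E\zeta_1^2)^2+\E\zeta_1^4/n\le4K^3|I|^2 .
\]
Define $N_n\ge0$ by $N_n^4=\sum_{I\in\mathcal D_n}|I|^{-1/2}\nu_n(I)^4$. Then $\E N_n^4\le4K^3\sum_{j\ge0}2^{-j/2}$. So $N_n=O_p(1)$, and $|\nu_n(I)|\le N_n|I|^{1/8}$ for all $I\in\mathcal D_n$.

\prt{2}{The Perturbed Weights}
By (\ref{eq:rel}),
\begin{equation}\label{eq:transfer}
|h_n(I)-\nu_n(I)|\le\frac{M_n}{n}\sum_iw_i\ind(u_i\in I)=M_n\{|I|+\nu_n(I)/\sqrt n\}.
\end{equation}
Hence, with $Q_n=(1+M_n)(1+N_n)=O_p(1)$,
\begin{equation}\label{eq:holder}
|h_n(I)|\le Q_n|I|^{1/8}\qquad\text{for all }I\in\mathcal D_n .
\end{equation}

\prt{3}{Compactness}
Fix $Q,\epsilon>0$. Since $Q_n=O_p(1)$, it suffices to show that the event $\{Q_n\le Q,\ |r_n|>\epsilon\}$ is empty for all large $n$. Suppose not, and choose a sample point in it for each of infinitely many $n$. The $h_n$ are now deterministic functions.

Let $c_n<2/n$ be the smallest length in $\mathcal D_n$, and let $g_n$ interpolate $h_n$ linearly between the multiples of $c_n$. Since $R_n$ is monotone and $U$ is linear,
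\[
\|h_n-g_n\|_\infty\le\sqrt n\max_{I\in\mathcal D_n,\,|I|=c_n}R_n(I)\le\sqrt n\,c_n+Qc_n^{1/8}\to0 .
\]
The bound $|g_n(I)|\le Q|I|^{1/8}$ holds on $\mathcal D_n$ by (\ref{eq:holder}), and on all shorter dyadic intervals by linearity. An interval $(u,v]$ with dyadic endpoints is a finite disjoint union of dyadic intervals, at most two of each length. Summing a geometric series gives
\[
|g_n(v)-g_n(u)|\le\frac{2Q}{1-2^{-1/8}}\,|v-u|^{1/8},
\]
and this extends to all $u,v$ by continuity. Also $g_n(0)=0$. By the Arzel\`a--Ascoli theorem, a subsequence of $g_n$, and hence of $h_n$, converges uniformly to a continuous $h$. Along it, (R4)(a) gives $r_n\to L(h)-L(h)=0$, contradicting $|r_n|>\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:sel}}

Let $\widehat\Sigma=\overline{WW^\top}=\Sigma+O_p(n^{-1/2})$ and $e=\sum_iW_i\varepsilon_i=O_p(\sqrt n)$. The negative gradient of the sum of squares in (\ref{eq:lasso}) is $z(b)=2e-2n\widehat\Sigma(b-\gamma)$. By convexity, $b$ is a minimizer exactly when $z_j(b)=\lambda_{[j]}\operatorname{sign}b_j$ for $b_j\ne0$ and $|z_j(b)|\le\lambda_{[j]}$ for $b_j=0$. The statements below hold with probability tending to one.

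For each of the finitely many sign vectors $s$ on $G$, exactly one $b$ vanishes off $G$ and has $z_G(b)=(\lambda_{[j]}s_j)_{j\in G}$. It is given by
\[
b_G=\gamma_G+(2n)^{-1}\widehat\Sigma_{GG}^{-1}\{2e_G-(\lambda_{[j]}s_j)_{j\in G}\}=\gamma_G+o_p(1),
\]
so it has the signs of $\gamma$. Thus the only possible minimizer with support $G$ is the vector $\widetilde b$ obtained from $s=\operatorname{sign}\gamma_G$, and $\widetilde b$ meets the optimality conditions on $G$. For $j\notin G$, since $v=o(n)$,
\[
z_j(\widetilde b)=2e_j-\widehat\Sigma_{jG}\widehat\Sigma_{GG}^{-1}(2e_G-v)=\Sigma_{jG}\Sigma_{GG}^{-1}v+O_p(\sqrt n).
\]
Hence $\max_{j\notin G}|z_j(\widetilde b)|/\lambda_{[j]}=\kappa_n+o_p(1)$.

If $\liminf\kappa_n>1$, then $\widetilde b$ is not a minimizer, so $\widehat G\ne G$. If $\limsup\kappa_n<1$, it is a minimizer, with strict inequalities off $G$. By strict convexity of the squared loss, all minimizers have the same fitted values, and hence the same $z$. They therefore vanish off $G$ and equal $\widetilde b$, so $\widehat G=G$.\hfill$\square$

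\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By (R1), the estimators computed from $\widehat G$ and from $G$ coincide with probability tending to one. We may therefore compute them from $G$.

\prt{1}{The Logistic Coefficients}
Let $\ell_i(b)=A_ib^\top X_i^*-\log\{1+\exp(b^\top X_i^*)\}$. This function is concave. Since $X^*$ is bounded, its derivatives of orders one to three are bounded uniformly in $i$ and $b$. By (R2), the score $S_i=\nabla\ell_i(\eta)=(A_i-\pi_i)X_i^*$ has mean zero and covariance $\mathcal A$, and $\mathcal A_n=-\nabla^2\bar\ell(\eta)$ tends to $\mathcal A$ in probability. Taylor's formula gives
\begin{equation}\label{eq:score}
\nabla\bar\ell(\eta+d)=\bar S-\mathcal A_nd+O(|d|^2).
\end{equation}
Uniformly on the sphere $|d|=n^{-1/3}$, we get $d^\top\nabla\bar\ell(\eta+d)=-d^\top\mathcal Ad+o_p(n^{-2/3})$. With probability tending to one this is negative on the whole sphere. By concavity, the maximizer $\widehat\eta$ then exists and satisfies $|\widehat\eta-\eta|<n^{-1/3}$. At $d=\widehat\eta-\eta$ the left side of (\ref{eq:score}) vanishes and the error is $O(n^{-2/3})$, so
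\begin{equation}\label{eq:eta}
\widehat\eta-\eta=\mathcal A^{-1}\bar S+o_p(n^{-1/2}).
\end{equation}
The central limit theorem gives (i).

\prt{2}{The Functional}
Fix $a$ and omit it from the weights. The true weight is $w_i=\ind(A_i=a)\exp\{-\ell_i(\eta)\}$. It is bounded, and $\E(w_i\mid X_i,Y_i^{(a)})=1$ by (C2) and (R2). Uniformly in $i$,
\begin{equation}\label{eq:w}
\widehat w_i=w_i\exp\{\ell_i(\eta)-\ell_i(\widehat\eta)\}=w_i\{1-S_i^\top(\widehat\eta-\eta)+O_p(n^{-1})\}.
\end{equation}
In particular $n^{-1}\sum_i\widehat w_i=1+O_p(n^{-1/2})$, and $\widehat p_i=\widehat w_i/\sum_j\widehat w_j$ satisfies (\ref{eq:rel}). By (C1), $Y_i=Y_i^{(a)}$ whenever $\widehat p_i>0$. Lemma~\ref{lem:lin}, applied to the pairs $(w_i,Y_i^{(a)})$, gives
\[
T(\widehat F^{(a)})-T(F^{(a)})=\frac{n^{-1}\sum_i\widehat w_i\phi_{a,i}}{n^{-1}\sum_i\widehat w_i}+o_p(n^{-1/2}),
\]
where $\phi_{a,i}=\phi_{F^{(a)}}(Y_i^{(a)})$. By (\ref{eq:w}), (\ref{eq:eta}) and the law of large numbers, the numerator equals
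\[
\overline{w\phi_a}-\E(w\phi_aS^\top)\mathcal A^{-1}\bar S+o_p(n^{-1/2}).
\]
By Lemma~\ref{lem:center}, $w\phi_a$ has mean zero and finite variance. So the numerator is $O_p(n^{-1/2})$, and the denominator may be replaced by one.

\prt{3}{The Variance}
Let $D=A\phi_1/\pi-(1-A)\phi_0/(1-\pi)$. Using $A(1-A)=0$, (C2) and $\partial\pi/\partial\eta=\pi(1-\pi)X^*$, we obtain
\[
\E D^2=\mathcal C,\qquad \E(DS^\top)=\E[\{(1-\pi)\phi_1+\pi\phi_0\}X^{*\top}]=\mathcal B .
\]
Subtracting the expansions of Part 2 for the two arms shows that the left side of (ii) equals
\[
\frac1{\sqrt n}\sum_{i=1}^n(D_i-\mathcal B\mathcal A^{-1}S_i)+o_p(1).
\]
The summands are IID with mean zero. Each is the residual of $D_i$ after linear regression on $S_i$, so its variance is $\mathcal C-\mathcal B\mathcal A^{-1}\mathcal B^\top$. The central limit theorem gives (ii).\hfill$\square$

\end{document}
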